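\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\mm}{\mathbb{M}}
\newcommand{\dd}{\mathbb{D}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\Poly}{\mathbb{P}}
\newcommand{\Orth}{\mathbb{O}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\facets}{\mathcal{F}_h}
\newcommand{\VV}{\mathcal{V}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\uv}{\underline{v}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\skw}{skw}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A nearly linear time solver for the MCS method]{A nearly linear time solver for the high order mass conserving mixed stress method on tetrahedra}
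\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mass conserving mixed stress (MCS) discretization of the Stokes equations with velocities of degree $k\ge2$ has on the order of $k^3$ unknowns per tetrahedron, while solvers built from dense element blocks spend $k^6$ operations per element and iteration. We construct an auxiliary space preconditioner from weighted graph Laplacians and $O(k)$ vorticity modes per element. For constant viscosity, Dirichlet and traction boundary conditions, and shape regular tetrahedral meshes of a fixed polyhedron, its condition number is bounded independently of the mesh size and of $k$. Combined with fast polynomial transforms and a randomized Laplacian solver, it solves a system with $N$ unknowns to relative accuracy $\delta$, with high probability, in $O((N\log(1/\delta)+k^4)\log^4N)$ operations of exact real arithmetic. This is nearly linear in $N$, uniformly in the degree, once the mesh has at least $k$ elements.
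\end{abstract}

\maketitle

\section{Introduction}

On a bounded, connected Lipschitz polyhedron $\Omega\subset\rr^3$ we consider the Stokes problem for a velocity $u$ and a pressure $p$,
\begin{subequations}\label{eq:stokes}
\begin{gather}
 -\div(\nu\eps(u))+\nabla p=f,\qquad \div u=0\quad\text{in }\Omega,\\
 u=0\quad\text{on }\Gamma_D,\qquad(\nu\eps(u)-pI)n=0\quad\text{on }\Gamma_N .
\end{gather}
\end{subequations}
Here $\eps(u)$ is the symmetric gradient, $\nu>0$ is constant, $\Gamma_D$ has positive measure and $\Gamma_N=\partial\Omega\setminus\Gamma_D$ may be empty. With a trace-free stress $\sigma$ and a skew-symmetric vorticity $\omega$ as further unknowns, the differential equations become
\begin{equation}\label{eq:mixed}
 \nu^{-1}\sigma+\nabla u-\omega=0,\qquad\div\sigma+\nabla p=f,\qquad\sigma=\sigma^T,\qquad\div u=0 .
\end{equation}

The mass conserving mixed stress (MCS) method of Gopalakrishnan, Lederer and Sch\"oberl \cite{GLS1,GLS2} discretizes \eqref{eq:mixed} with $H(\div)$-conforming velocities of degree $k$. These are exactly divergence free, and the method has no penalty parameter. Kogler, Lederer and Sch\"oberl \cite{KLS} eliminate $\sigma$ and $\omega$ from a hybridized form of the method and propose an auxiliary space preconditioner for the remaining velocity block $A$. Their condition number estimate is $\gamma(\log k)^3$, where the dependence of $\gamma$ on $k$ is left open.

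The number of iterations is only one factor in the cost of a solver. The element blocks in \cite{KLS} have on the order of $k^3$ rows. As dense matrices they take $k^9$ operations to factorize and $k^6$ to apply. Even with a bounded condition number, the work per unknown therefore grows quickly with $k$.

On tensor product cells this difficulty is well understood. High order operators are spectrally equivalent to lowest order ones on a Gauss--Lobatto subgrid \cite{Can,PKD}, the Schur complement of a mixed method is equivalent to a graph Laplacian \cite{PKV}, and on a box there are Poisson solvers of nearly linear cost \cite{FT}. For linear elements on simplices, Boman, Hendrickson and Vavasis \cite{BHV} obtained nearly linear cost from the Laplacian solvers of Spielman and Teng \cite{ST}.

Less is known for high order on simplices. Vertex patch decompositions give condition numbers independent of $k$ \cite{SMPZ,FW,LZ}, but they require solves on the patches. Low order preconditioners on triangles were studied numerically in \cite{CW}. The recent solvers of Brubeck, Farrell, Kirby and Parker \cite{BFKP} for the de Rham complex take $O(k^6)$ operations per tetrahedron. We are not aware of a solver on tetrahedral meshes whose cost is proved to be nearly linear in $k^3$, even for the Poisson problem.

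The purpose of this work is to give such a solver for the unmodified MCS method with $k\ge2$ and the boundary conditions \eqref{eq:stokes}, on any shape regular tetrahedral mesh $\mesh$. Theorem~\ref{thm:pc} provides a preconditioner for $A$ whose condition number is bounded independently of the mesh size and of $k$. The main result, Theorem~\ref{thm:cost}, states that with $N=|\mesh|k^3$ a randomized algorithm solves the Stokes system to relative accuracy $\delta$ in
\[
 O\big((N\log(1/\delta)+k^4)\log^4N\big)
\]
operations. The constants depend on $\Omega$, $\Gamma_D$ and the shape regularity. The count refers to exact real arithmetic; we do not analyze rounding errors and report no computations.

The construction has two parts. First, a residual of the hybridized method is a piecewise polynomial load on elements and facets. If the full gradient is used in place of $\eps$, its discrete dual norm is equivalent to its $H^{-1}$ norm. This follows from the degree-robust flux equilibration of \cite{BPS,EV}. The $H^{-1}$ norm does not refer to the mesh, so it can be evaluated on a subdivision into hexahedra, where it is equivalent to the energy of an electrical network. Second, the passage from the full to the symmetric gradient requires a discrete Korn inequality, and the standard argument loses a factor $k$. We show that any loss is confined to $O(k)$ explicit vorticity modes per element, by slicing the tetrahedron and combining a planar result of Ainsworth and Parker \cite{AP} with Arveson's distance formula \cite{Arv}. There are few enough of these modes to treat them with dense matrices.

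\subsection*{Outline}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:fe} introduces the spaces and some technical results. Section~\ref{sec:mcs} identifies the condensed MCS energy. Section~\ref{sec:frame} reduces the Stokes system to the velocity block, which is preconditioned in Section~\ref{sec:pc}. The operation count is given in Section~\ref{sec:cost}.

\section{Notation}\label{sec:notation}

We write $\mm$ for the real $3\times3$ matrices, and $\dd$ and $\kk$ for the trace-free and the skew-symmetric ones. The operators $\dev$, $\sym$ and $\skw$ take the trace-free, symmetric and skew-symmetric parts. The rows of $\nabla u$ are the gradients of the components of $u$, and $\div$ acts on rows. The $L^2$ product and norm on a set $D$ are $(\cdot,\cdot)_D$ and $\|\cdot\|_D$, with no subscript if $D=\Omega$. The space $H^1_D$ consists of the $H^1(\Omega)$ functions that vanish on $\Gamma_D$.

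The mesh $\mesh$ is conforming and shape regular, but need not be quasi-uniform. Its facets form the set $\facets$, and $h_T$, $h_F$ are diameters. The sets $\Gamma_D$ and $\Gamma_N$ are unions of facets and have Lipschitz boundaries in $\partial\Omega$. For a vertex $z$, let $\lambda_z$ be its hat function, $\Omega_z$ its patch, $h_z$ the diameter of $\Omega_z$, and $\Gamma_z$ the union of the facets in $\Gamma_D$ that contain $z$. On $\partial T$, with outer normal $n$, we put $v_n=v\cdot n$, $v_t=v-v_nn$ and $\tau_{nt}=(\tau n)_t$.

Polynomials of degree at most $\ell$ form the space $\Poly^\ell$, with broken versions $\Poly^\ell(\mesh)$ and $\Poly^\ell(\facets)$. The $L^2$ projection onto it, on elements or on facets, is $\Pi^\ell$. On an element we also use
\[
 \pi_\ell:=\Pi^\ell-\Pi^{\ell-1},\qquad\Orth^\ell(T):=\pi_\ell\Poly^\ell(T),\qquad\RT^\ell(T):=\Poly^\ell(T,\rr^3)+x\,\Poly^\ell(T).
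\]
The space $\RT^\ell(\mesh)$ carries no continuity conditions.

Piecewise polynomials are identified with their coefficients in $L^2$-orthonormal bases, so that adjoints are transposes. Elements of a subspace are stored in the same way, and a functional on a subspace is stored through any extension. For a positive definite operator $M$ we write $\|x\|_M^2=x^TMx$. The constants in $\lesssim$, $\sim$ and $O(\cdot)$ depend only on $\Omega$, $\Gamma_D$ and the shape regularity. \emph{They never depend on $k$.} Dividing $\sigma$, $p$ and $f$ by $\nu$, we assume $\nu=1$.

\section{Finite Elements and norm equivalences}\label{sec:fe}

For $k\ge2$ the spaces of \cite{KLS} are
\begin{align*}
 V_h&:=\{u\in\Poly^k(\mesh,\rr^3)\cap H(\div,\Omega):u_n=0\text{ on }\Gamma_D\},\\
 \hat V_h&:=\{\hat u\in\Poly^{k-1}(\facets,\rr^3):\hat u_n=0\text{ on all facets},\ \hat u=0\text{ on }\Gamma_D\},\\
 \Sigma_h&:=\{\tau\in\Poly^k(\mesh,\dd):\tau_{nt}\text{ has degree at most $k-1$ on each facet of each element}\},\\
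 W_h&:=\Poly^{k-1}(\mesh,\kk),\qquad Q_h:=\Poly^{k-1}(\mesh),\qquad\VV:=V_h\times\hat V_h .
\end{align*}
If $\Gamma_N=\emptyset$, the functions in $Q_h$ are required to have mean zero. We also need the scalar hybrid space
\[
 X_h:=\{\uv=(v,\tilde v)\in\Poly^k(\mesh)\times\Poly^k(\facets):\tilde v=0\text{ on }\Gamma_D\}.
\]
It is paired with piecewise polynomial vector fields by
\begin{equation}\label{eq:beta}
 \beta(\tau,\uv):=\sum_T\big[(\tau,\nabla v)_T-(\tau_n,v-\tilde v)_{\partial T}\big]=\sum_T\big[(\tau_n,\tilde v)_{\partial T}-(\div\tau,v)_T\big].
\end{equation}
The weak gradient $\nabla_w\uv\in\Poly^{k-1}(\mesh,\rr^3)$ is defined by $(\nabla_w\uv,\tau)=\beta(\tau,\uv)$ for all $\tau$ in that space. On $X_h^3$ these definitions are applied row by row, and $\eps_w:=\sym\nabla_w$. We define operators $G$ on $X_h$ or $X_h^3$, and $G_\eps$ on $X_h^3$, by
\[
 |\uv|_j^2:=\sum_T\frac k{h_T}\|v-\tilde v\|_{\partial T}^2,\qquad
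 \|\uv\|_G^2:=\|\nabla_w\uv\|^2+|\uv|_j^2,\qquad
 \|\uv\|_{G_\eps}^2:=\|\eps_w\uv\|^2+|\uv|_j^2 .
\]
Finally, $I_hv:=(\Pi^kv,\Pi^k(v|_{\facets}))\in X_h$ for $v\in H^1_D$.

\subsection{Technical results}

Let $T$ have vertices $z_i$ and barycentric coordinates $\lambda_i$. For a facet $F$ of $T$, let $z_F$ be the opposite vertex and $d_F$ its distance from the plane of $F$. Put $a_T:=\sum_i\lambda_i\,(z_i-x)\otimes(z_i-x)$. Parts (i) and (ii) of the first lemma are classical, see \cite{WH} and \cite{BS}.

\begin{lemma}\label{lem:orth}
Let $q\in\Orth^\ell(T)$.
\begin{enumerate}
\item[(i)] There holds $d_F\|q\|_F^2=(2\ell+3)\|q\|_T^2$, and the trace maps $\Orth^\ell(T)$ bijectively onto $\Poly^\ell(F)$.
\item[(ii)] There hold $0\le a_T\le h_T^2I$ in $T$, $a_Tn=0$ on $\partial T$, and $-\div(a_T\nabla q)=\ell(\ell+3)q$.
\item[(iii)] For $u\in\Poly^k(T,\rr^3)$ and $k\ge2$ there holds $k\|\pi_ku\|_T\lesssim h_T\|\pi_{k-1}\eps(u)\|_T$.
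\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lift}
Let $\mu$ be a polynomial of degree at most $k$ on each facet of $T$. Let $q_F\in\Orth^k(T)$ have the trace $\mu/d_F$ on $F$, and put
\[
 w_\theta:=\sum_F\big[(x-z_F)q_F+\theta\,a_T\nabla q_F\big],\qquad\mathcal N_T\mu:=w_{1/k},\qquad\mathcal R_T\mu:=w_{-1/(k+3)} .
\]
Both fields have normal trace $\mu$ and satisfy $\|\cdot\|_T^2\lesssim h_Tk^{-1}\|\mu\|_{\partial T}^2$. The field $\mathcal N_T\mu$ lies in $\Poly^k(T,\rr^3)$ and is orthogonal to $\Poly^{k-2}(T,\rr^3)$. The field $\mathcal R_T\mu$ lies in $\RT^k(T)$ and is orthogonal to $\Poly^{k-1}(T,\rr^3)$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:orth} and \ref{lem:lift}]
See Appendix~\ref{app:orth}.
\end{proof}

Let $\Poly_\circ(T)$ consist of those $q\in\Poly^{k-1}(T)$ that vanish on the six edges of $T$ and have mean zero on every section of $T$ parallel to a facet. The mean over the section $\{\lambda_i=t\}$ is a polynomial in $t$ of degree at most $k-1$. Hence the orthogonal complement $\mathcal E(T)$ of $\Poly_\circ(T)$ in $\Poly^{k-1}(T)$ has dimension at most $10k$. Both spaces are invariant under affine maps. We obtain the orthogonal splitting
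\[
 W_h=W_h^\circ\oplus W_h^e,\qquad W_h^\circ:=\prod_T\Poly_\circ(T)\otimes\kk,\qquad W_h^e:=\prod_T\mathcal E(T)\otimes\kk .
\]

\begin{lemma}\label{lem:slice}
For every $\omega\in\Poly_\circ(T)\otimes\kk$ there is a $\tau\in\Poly^{k-1}(T,\mm)$ with
\[
 \skw\tau=\omega,\qquad\div\tau=0,\qquad\tau n=0\text{ on }\partial T,\qquad\|\tau\|_T\lesssim\|\omega\|_T .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slice}.
\end{proof}

\subsection{The weak gradient}

\begin{lemma}\label{lem:weak}
Let $\uv\in X_h$.
\begin{enumerate}
\item[(i)] For $\tau\in\Poly^{k+1}(\mesh,\rr^3)$ there holds $|\beta(\tau,\uv)-(\tau,\nabla_w\uv)|\lesssim\|\tau\|\,|\uv|_j$.
\item[(ii)] If $g\in L^2(\Omega,\rr^3)$ and $\beta(\tau,\uv)=(g,\tau)$ for all $\tau\in\RT^k(\mesh)$, then $\nabla_w\uv=\Pi^{k-1}g$ and $|\uv|_j\lesssim\|g-\Pi^{k-1}g\|$.
\item[(iii)] For $v\in H^1_D$ there hold $\nabla_wI_hv=\Pi^{k-1}\nabla v$ and $\|I_hv\|_G\lesssim\|\nabla v\|$.
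\item[(iv)] On $X_h^3$ the operator $G_\eps$ is positive definite, and $G_\eps\le G\lesssim kG_\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference in (i) equals $-\sum_T((\pi_k\tau+\pi_{k+1}\tau)_n,v-\tilde v)_{\partial T}$, and Lemma~\ref{lem:orth}(i) bounds it.

The first claim in (ii) is the definition of $\nabla_w$. For the second, test with $\tau=\mathcal R_T(v-\tilde v)$ on a single element. By Lemma~\ref{lem:lift},
\[
 \|v-\tilde v\|_{\partial T}^2=-(g-\Pi^{k-1}g,\tau)_T\lesssim(h_T/k)^{1/2}\|g-\Pi^{k-1}g\|_T\|v-\tilde v\|_{\partial T}.
\]
The second form of \eqref{eq:beta} shows that (ii) applies to $I_hv$ with $g=\nabla v$. This gives (iii), which also follows from \cite{MW}.

For (iv), let $\nabla_h$ be the elementwise gradient. Summing Lemma~\ref{lem:orth}(i) over $\ell<k$ gives $\|\tau\|_{\partial T}^2\lesssim k^2h_T^{-1}\|\tau\|_T^2$ on $\Poly^{k-1}$. Hence $\|\nabla_w\uv-\nabla_hv\|^2\lesssim k|\uv|_j^2$. Brenner's inequality \cite{Bre} for piecewise $H^1$ fields,
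\[
 \|\nabla_hv\|^2\lesssim\|\sym\nabla_hv\|^2+\sum_{F\not\subset\Gamma_N}h_F^{-1}\|[\![v]\!]\|_F^2,
\]
in which the jump on $\Gamma_D$ is the trace, then yields $\|\nabla_hv\|^2+\|\nabla_w\uv\|^2\lesssim\|\eps_w\uv\|^2+k|\uv|_j^2$.
\end{proof}

\section{The MCS method}\label{sec:mcs}

Write $U=(u,\hat u)$ and $V=(v,\hat v)$ for elements of $\VV$. The hybridized MCS method of \cite{KLS} seeks $(\sigma_h,U_h,\omega_h,p_h)\in\Sigma_h\times\VV\times W_h\times Q_h$ such that
\begin{equation}\label{eq:mcs}
\begin{aligned}
 -(\sigma_h,\tau)+b(\tau;U_h,\omega_h)&=0&&\forall\tau\in\Sigma_h,\\
 b(\sigma_h;V,\eta)+\tfrac13(\div u_h,\div v)-(p_h,\div v)&=(f,v)&&\forall(V,\eta)\in\VV\times W_h,\\
 -(\div u_h,q)&=0&&\forall q\in Q_h,
\end{aligned}
\end{equation}
where, after an elementwise integration by parts,
\[
 b(\tau;U,\omega)=\sum_T\big[(\tau,\omega-\nabla u)_T+(\tau_{nt},u_t-\hat u)_{\partial T}\big].
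\]

\subsection{Static condensation of local variables}

We embed $\VV$ in $X_h^3$ by $\iota U:=(u,u_nn+\hat u)$. The difference of the two components of $\iota U$ on $\partial T$ is the tangential field $u_t-\hat u$. Therefore
\begin{equation}\label{eq:iota}
 b(\tau;U,\omega)=(\tau,\omega)-\beta(\tau,\iota U),\qquad\tr\nabla_w\iota U=\div u .
\end{equation}
Split $\Sigma_h=\Poly^{k-1}(\mesh,\dd)\oplus\Sigma_h^+$ orthogonally. On $\Sigma_h^+$ the form $b$ reduces to $b^+(\tau,U):=\sum_T(\tau_{nt},u_t-\hat u)_{\partial T}$. Testing \eqref{eq:mcs} with $\tau\in\Poly^{k-1}(\mesh,\dd)$ and with $\eta$ gives
\begin{equation}\label{eq:recover}
 \omega_h=\skw\nabla_w\iota U_h,\qquad\sigma_h=-\dev\eps_w\iota U_h+\sigma_h^+,\qquad\sigma_h^+\in\Sigma_h^+ .
\end{equation}
What remains is the symmetric system
\begin{equation}\label{eq:reduced}
\begin{aligned}
 (\eps_w\iota U_h,\eps_w\iota V)+b^+(\sigma_h^+,V)-(p_h,\div v)&=(f,v)&&\forall V\in\VV,\\
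 b^+(\tau,U_h)-(\sigma_h^+,\tau)&=0&&\forall\tau\in\Sigma_h^+,\\
 -(\div u_h,q)&=0&&\forall q\in Q_h .
\end{aligned}
\end{equation}
Eliminating $\sigma_h^+$ as well produces the velocity block $A$ of \cite{KLS}, with
\begin{equation}\label{eq:A}
 \|U\|_A^2=\|\eps_w\iota U\|^2+\sup_{\tau\in\Sigma_h^+}\frac{b^+(\tau,U)^2}{\|\tau\|^2}.
\end{equation}
We use $A$ in the analysis, but iterate on \eqref{eq:reduced}, which involves no local inverses.

\begin{lemma}\label{lem:energy}
On each element, $\tau\mapsto\tau_{nt}$ maps $\Sigma_h^+$ bijectively onto the facetwise tangential polynomials of degree at most $k-1$, and $\|\tau_{nt}\|_{\partial T}^2\sim kh_T^{-1}\|\tau\|_T^2$. For $U\in\VV$,
\begin{equation}\label{eq:energy}
 \|U\|_A^2\sim\|\eps_w\iota U\|^2+\sum_T\frac k{h_T}\|\Pi^{k-1}u_t-\hat u\|_{\partial T}^2\sim\|\iota U\|_{G_\eps}^2 .
\end{equation}
\end{lemma}
\begin{proof}
A matrix that has the four facet normals $n_F$ of $T$ as eigenvectors is a multiple of $I$. So the map that sends $\tau\in\dd$ to the four vectors $(I-n_F\otimes n_F)\tau n_F\in n_F^\perp$ is an isomorphism between spaces of dimension eight, cf.\ \cite{GLS1}. Its inverse is uniformly bounded by shape regularity. We apply this map pointwise to $\tau\in\Orth^k(T)\otimes\dd$, and use Lemma~\ref{lem:orth}(i) on the facet $F$ for the vector associated with $F$. This proves the first statement and, by \eqref{eq:A}, the first equivalence.

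For the second equivalence we must bound the part of $u_t$ of degree $k$ on each facet. For symmetric $\tau$ with entries in $\Orth^{k-1}(T)$,
\[
 (\eps(u),\tau)_T=(\eps_w\iota U,\tau)_T+(\tau n,\Pi^{k-1}u_t-\hat u)_{\partial T}.
\]
With Lemma~\ref{lem:orth}(i) and (iii) this gives
\begin{align*}
 \frac k{h_T}\|u_t-\Pi^{k-1}u_t\|_{\partial T}^2&\le\frac k{h_T}\|\pi_ku\|_{\partial T}^2\lesssim\frac{k^2}{h_T^2}\|\pi_ku\|_T^2\lesssim\|\pi_{k-1}\eps(u)\|_T^2\\
 &\lesssim\|\eps_w\iota U\|_T^2+\frac k{h_T}\|\Pi^{k-1}u_t-\hat u\|_{\partial T}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Stability analysis}

To return from $X_h^3$ to $\VV$ we restore normal continuity. Define
\[
 E\uv:=(v+w,\ \Pi^{k-1}\tilde v_t),\qquad w|_T:=\mathcal N_T\big((\tilde v-v)_n\big).
\]

\begin{lemma}\label{lem:E}
The operator $E$ maps $X_h^3$ to $\VV$, and there hold $E\iota=I$, $\nabla_w\iota E=\nabla_w$ and $\|E\uv\|_A\lesssim\|\uv\|_{G_\eps}$.
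\end{lemma}
\begin{proof}
The normal trace of $v+w$ is $\tilde v_n$, so $E\uv\in\VV$. The identity $E\iota=I$ is clear. The element part of $\iota E\uv-\uv$ is orthogonal to $\Poly^{k-2}$, and its facet part is orthogonal to $\Poly^{k-1}$. By the second form of \eqref{eq:beta} its weak gradient vanishes. Since $w=\pi_{k-1}w+\pi_kw$, Lemmas~\ref{lem:orth}(i) and~\ref{lem:lift} give $\|w\|_{\partial T}\lesssim\|v-\tilde v\|_{\partial T}$. The bound now follows from \eqref{eq:energy}.
\end{proof}

\begin{corollary}\label{cor:stab}
The operator of \eqref{eq:reduced} and its inverse are uniformly bounded with respect to the norm $(\|U\|_A^2+\|\sigma^+\|^2+\|p\|^2)^{1/2}$ and its dual.
\end{corollary}
\begin{proof}
Continuity follows from \eqref{eq:iota} and \eqref{eq:A}. Given $q\in Q_h$, choose $v\in(H^1_D)^3$ with $\div v=q$ and $\|\nabla v\|\lesssim\|q\|$. By Lemmas~\ref{lem:weak}(iii) and~\ref{lem:E}, $U=EI_hv$ satisfies $\div u=q$ and $\|U\|_A\lesssim\|q\|$. This is a uniform inf-sup condition for the divergence. For an arbitrary right hand side we eliminate $\sigma^+$, using $|b^+(\tau,U)|\le\|\tau\|\,\|U\|_A$, and apply Brezzi's theorem to the remaining system for $(U,p)$.
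\end{proof}

\section{Preconditioning framework}\label{sec:frame}

\subsection{The saddle point system}\label{ssec:saddle}

As coordinates of $\sigma^+$ on $T$ we take the orthonormal coefficients of $(h_T/k)^{1/2}\sigma^+_{nt}$. By Lemma~\ref{lem:energy} their Euclidean norm is equivalent to $\|\sigma^+\|$. Suppose that $\hat A^{-1}\sim A^{-1}$. Then Corollary~\ref{cor:stab} shows that \eqref{eq:reduced}, preconditioned by $\operatorname{diag}(\hat A^{-1},I,I)$, has eigenvalues of modulus $\sim1$. Hence MINRES reduces the error in the norm of the corollary by a factor $\delta\le\frac12$ in $O(\log(1/\delta))$ steps. If $\Gamma_N=\emptyset$, the pressure block also subtracts the mean.

\subsection{Auxiliary space preconditioning}

By Lemmas~\ref{lem:energy} and~\ref{lem:E}, the operator $E$ is bounded and has the bounded right inverse $\iota$. Thus $\sup_Ur(U)/\|U\|_A\sim\sup_{\uv}r(E\uv)/\|\uv\|_{G_\eps}$ for every functional $r$ on $\VV$, that is,
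\begin{equation}\label{eq:fict}
 A^{-1}\sim EG_\eps^{-1}E^T .
\end{equation}
This is an instance of the fictitious space lemma, see \cite{Xu}. Since $E^Tr$ depends only on the restriction of $r$ to $\VV$, no basis of $V_h$ will be needed.

Some inner solves have to be more accurate than a spectral equivalence. Let $M$ and $B$ be symmetric positive definite, with $B$ scaled so that the spectrum of $BM$ lies in $[\alpha,1]$. Then $\ell$ Richardson steps with initial value zero apply the symmetric operator $B_\ell=(I-(I-BM)^\ell)M^{-1}$, and
\begin{equation}\label{eq:rich}
 \big(1-(1-\alpha)^\ell\big)M^{-1}\le B_\ell\le M^{-1}.
\end{equation}
We call a symmetric operator between $(1-1/k)M^{-1}$ and $M^{-1}$ an \emph{accurate inverse} of $M$. If $\alpha\gtrsim1$, then $O(\log k)$ steps produce one.

\section{Preconditioners for $A$}\label{sec:pc}

\subsection{A graph Laplacian for the full gradient}\label{ssec:graph}

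Split each tetrahedron into the four hexahedra on which one barycentric coordinate is the largest. Each is the image of $[0,1]^3$ under a trilinear map $\Phi$. At the origin of the unit tetrahedron,
\[
 \Phi_1(t)=\tfrac1{12}\,t_1\big(2+(2-t_2)(2-t_3)\big),
\]
and cyclically. The matrix $D\Phi$ is strictly diagonally dominant on the closed cube, so these maps are uniformly nondegenerate.

Let $m:=k+3$. The $m+1$ Gauss--Lobatto nodes $\xi_i$ of $[0,1]$, with quadrature weights $\varrho_i$, divide it into intervals $I_1,\dots,I_m$. There holds, see \cite{Can,PKD},
\begin{equation}\label{eq:gll}
 \int_0^1p^2\sim\sum_{i=0}^m\varrho_i\,p(\xi_i)^2\quad\forall p\in\Poly^m,\qquad
 \int_0^1q^2\sim\sum_{i=1}^m\frac1{|I_i|}\Big(\int_{I_i}q\Big)^2\quad\forall q\in\Poly^{m-1}.
\end{equation}
The image of the tensor grid divides each hexahedron into $m^3$ subcells, whose faces we call subfaces. The grids of neighboring hexahedra match.

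We define a graph whose nodes are the subcells and those subfaces that lie on the boundary of a hexahedron. Every subface $e$ in the grid of a hexahedron contributes one edge. It joins the two adjacent subcells if $e$ is interior to that hexahedron, and otherwise it joins the adjacent subcell to the node $e$. If the hexahedron lies in $T$ and $e$ is the image of $\{\xi_i\}\times I_j\times I_l$, in some order of the factors, the edge has the weight
\[
 c_e:=h_T\,|I_j|\,|I_l|/\varrho_i .
\]
Let $L$ be the weighted Laplacian of this graph with the nodes on $\Gamma_D$ grounded. It has $O(|\mesh|k^3)$ rows, each with at most seven nonzero entries.

A functional $r$ on $X_h$ has the form
\begin{equation}\label{eq:load}
 r(\uv)=(g,v)+\sum_{F\not\subset\Gamma_D}(\mu,\tilde v)_F
\end{equation}
with piecewise polynomials $g$ and $\mu$ of degree at most $k$. Let $Dr$ be the nodal vector that contains the integrals of $g$ over the subcells, the integrals of $\mu$ over the subfaces in mesh facets, and zeros at the other nodes. Formula \eqref{eq:load} also defines $r(v)=r(I_hv)$ for $v\in H^1_D$, and we put $\|r\|_{-1}:=\sup_{v\in H^1_D}r(v)/\|\nabla v\|$.

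All these objects have a \emph{patch version}, in which $\Omega$ and $\Gamma_D$ are replaced by $\Omega_z$ and $\Gamma_z$. If $\Gamma_z=\emptyset$, functions are then taken modulo constants and functionals vanish on constants. We use the following theorem of Ern and Vohral\'ik \cite{EV}; see \cite{CFV} for general boundary patches.

\begin{lemma}[\cite{EV,CFV}]\label{lem:EV}
In the patch version, let $r$ have the form \eqref{eq:load} with data of degree at most $\ell$. Then there is a piecewise $\RT^\ell$ field $\tau$ with $(\tau,\nabla v)_{\Omega_z}=r(v)$ for all $v\in H^1(\Omega_z)$ that vanish on $\Gamma_z$, and with $\|\tau\|_{\Omega_z}\lesssim\|r\|_{-1}$. The constant is independent of $\ell$.
\end{lemma}

\begin{theorem}\label{thm:graph}
For $k\ge2$ and every functional $r$ on $X_h$ there holds
\[
 \|r\|_{G^{-1}}\sim\|r\|_{-1}\sim\|Dr\|_{L^{-1}} .
\]
In particular $G^{-1}\sim D^TL^{-1}D$. The same is true in the patch version.
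\end{theorem}
\begin{proof}
We first find $\tau\in\Poly^{k+1}(\mesh,\rr^3)$ with
\begin{equation}\label{eq:flux}
 (\tau,\nabla v)=r(v)\quad\forall v\in H^1_D,\qquad\|\tau\|\lesssim\|r\|_{-1}.
\end{equation}
On a patch this is Lemma~\ref{lem:EV}. On $\Omega$ we localize as in \cite{ESV}. Let $\bar u\in\Poly^1(\mesh)\cap H^1_D$ be such that $r':=r-(\nabla\bar u,\nabla\cdot)$ vanishes on that space. Then $r'$ again has the form \eqref{eq:load}, and $\|\nabla\bar u\|+\|r'\|_{-1}\lesssim\|r\|_{-1}$. The patch functionals $r_z(v):=r'(\lambda_zv)$ have data of degree at most $k+1$, and they vanish on constants if $\Gamma_z=\emptyset$. Let $v_z$ be their Riesz representatives, with mean zero in that case. The Poincar\'e and Friedrichs inequalities give
\[
 \sum_z\|r_z\|_{-1}^2=r'\Big(\sum_z\lambda_zv_z\Big)\lesssim\|r\|_{-1}\Big(\sum_z\|r_z\|_{-1}^2\Big)^{1/2}.
\]
With the fields $\tau_z$ from Lemma~\ref{lem:EV}, the sum $\tau=\nabla\bar u+\sum_z\tau_z\in\RT^{k+1}(\mesh)$ therefore satisfies \eqref{eq:flux}. The identity in \eqref{eq:flux} says that $-\div\tau=g$ on each element, and that the outer normal traces of $\tau$ add up to $\mu$ on each facet outside $\Gamma_D$. As $\div\tau$ has degree at most $k$, the field $\tau$ has degree at most $k+1$.

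By \eqref{eq:beta} we have $r=\beta(\tau,\cdot)$ on $X_h$, so Lemma~\ref{lem:weak}(i) gives $\|r\|_{G^{-1}}\lesssim\|\tau\|\lesssim\|r\|_{-1}$. Lemma~\ref{lem:weak}(iii) gives the converse.

For the second equivalence, let $Y$ be the space of vector fields whose Piola pullback $\check\tau=\operatorname{adj}(D\Phi)\,\tau\circ\Phi$ on each hexahedron is a polynomial, with $\check\tau_i$ of degree at most $m$ in $t_i$ and at most $m-1$ in the other variables. No continuity is imposed. The fluxes $\phi_e$ through the subfaces, one for each edge of the graph, are coordinates on $Y$. Scaling and the tensor product of the equivalences \eqref{eq:gll} give
\begin{equation}\label{eq:flow}
 \|\tau\|^2\sim\sum_e\phi_e^2/c_e\qquad\forall\tau\in Y .
\end{equation}
By Thomson's principle, $\|Dr\|_{L^{-1}}^2$ is the minimum of the right hand side over all flows whose net inflow at the ungrounded nodes is $Dr$.

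The field in \eqref{eq:flux} belongs to $Y$. Indeed, $\check\tau_1=(\partial_2\Phi\times\partial_3\Phi)\cdot\tau\circ\Phi$ has degrees at most $(k+3,k+2,k+2)$, and similarly for the other components. Its fluxes have net inflow $Dr$, whence $\|Dr\|_{L^{-1}}\lesssim\|r\|_{-1}$.

Conversely, let $\tau\in Y$ correspond to the minimizing flow. The polynomials $-\div\check\tau$ and $\det(D\Phi)\,g\circ\Phi$ have degree at most $m-1$ in each variable and the same integrals over the $m^3$ cells of the tensor grid. So they are equal. The same argument applies on each face of a hexahedron outside $\Gamma_D$, because these faces are planar and their area elements are affine. It shows that the outer normal traces of $\tau$ add up to $\mu$ on mesh facets, and to zero inside the tetrahedra. Hence $(\tau,\nabla v)=r(v)$ on $H^1_D$, and \eqref{eq:flow} gives $\|r\|_{-1}\le\|\tau\|\lesssim\|Dr\|_{L^{-1}}$.
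\end{proof}

\begin{remark}
By Lemma~\ref{lem:weak}(i) and (ii), $\|\uv\|_G\sim\sup_{\tau\in\RT^k(\mesh)}\beta(\tau,\uv)/\|\tau\|$. The right hand side is the energy norm of the hybridized Raviart--Thomas method. So Theorem~\ref{thm:graph} also gives a uniform preconditioner for that discretization of the Poisson problem.
\end{remark}

\subsection{The vorticity Schur complement}\label{ssec:vort}

Let $C:=\skw\nabla_w:X_h^3\to W_h$, so that $G_\eps=G-C^TC$. The Woodbury formula reads
\begin{equation}\label{eq:wood}
 G_\eps^{-1}=G^{-1}+G^{-1}C^TS^{-1}CG^{-1},\qquad S:=I-CG^{-1}C^T .
\end{equation}
Lemma~\ref{lem:weak}(iv) says that $C^TC\le(1-c/k)G$ for a constant $c>0$. Hence
\begin{equation}\label{eq:Sbounds}
 k^{-1}I\lesssim S\le I .
\end{equation}
Moreover, $\|\omega\|_S^2$ is the sum over the rows $\zeta$ of $\omega$ of
\begin{equation}\label{eq:s}
 s(\zeta):=\|\zeta\|^2-\|\nabla_w^T\zeta\|_{G^{-1}}^2=\min_{\uv\in X_h}\big(\|\nabla_w\uv-\zeta\|^2+|\uv|_j^2\big).
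\end{equation}

Let $Z^\ell$ be the space of divergence free fields in $\Poly^\ell(\mesh,\rr^3)\cap H(\div,\Omega)$ with vanishing normal trace on $\Gamma_N$. Let $Z_z\subset Z^{k+1}$ be the patch version of $Z^{k+1}$, extended by zero; its fields have vanishing normal trace on $\partial\Omega_z\setminus\Gamma_z$. The $L^2$ projections onto these spaces are $P^\ell$ and $P_z$.

\begin{lemma}\label{lem:local}
For $\zeta\in\Poly^{k-1}(\mesh,\rr^3)$ there holds
\[
 s(\zeta)\sim\|P^k\zeta\|^2\sim\|P^{k+1}\zeta\|^2\sim\|P^0\zeta\|^2+\sum_z\|P_z\zeta\|^2 .
\]
The first equivalence also holds in the patch version.
\end{lemma}
\begin{proof}
For $\tau\in Z^{k+1}$ we have $\beta(\tau,\cdot)=0$. Lemma~\ref{lem:weak}(i) then gives $|(\zeta,\tau)|\lesssim(\|\zeta-\nabla_w\uv\|+|\uv|_j)\|\tau\|$ for all $\uv$. Thus $\|P^k\zeta\|^2\le\|P^{k+1}\zeta\|^2\lesssim s(\zeta)$.

The kernel of $\tau\mapsto\beta(\tau,\cdot)$ in $\RT^k(\mesh)$ is $Z^k$, and $g:=\zeta-P^k\zeta$ is orthogonal to it. So there is a $\uv$ with $\beta(\tau,\uv)=(g,\tau)$ on $\RT^k(\mesh)$. Inserting it in \eqref{eq:s} and using Lemma~\ref{lem:weak}(ii) gives $s(\zeta)\lesssim\|P^k\zeta\|^2$. Both arguments apply unchanged on a patch.

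Testing $\zeta$ with $P^0\zeta+\sum_zP_z\zeta\in Z^{k+1}$ and using the finite overlap of the patches, we bound the last expression of the lemma by a multiple of $\|P^{k+1}\zeta\|^2$. For the converse it suffices to split each $\tau\in Z^k$ as
\begin{equation}\label{eq:split}
 \tau=\tau_0+\sum_z\tau_z,\qquad\tau_0\in Z^0,\quad\tau_z\in Z_z,\qquad\|\tau_0\|^2+\sum_z\|\tau_z\|^2\lesssim\|\tau\|^2 ,
\end{equation}
and to apply the Cauchy--Schwarz inequality to $(\zeta,\tau)$ with $\tau=P^k\zeta$.

Put $g_z:=\div(\lambda_z\tau)=\nabla\lambda_z\cdot\tau$, and on each element
\[
 b_z:=-\sum_{\ell=1}^k\frac{a_T\nabla\pi_\ell g_z}{\ell(\ell+3)} .
\]
By Lemma~\ref{lem:orth}(ii), $b_z$ has degree at most $k+1$, vanishing normal traces and divergence $g_z-\Pi^0g_z$, and $\|b_z\|_T\lesssim h_T\|g_z\|_T\lesssim\|\tau\|_T$. If $\Gamma_z=\emptyset$, then $g_z$ has integral zero. So in every case there is an $H(\div)$-conforming $\RT^0$ field $y_z$ on $\Omega_z$ with $\div y_z=\Pi^0g_z$, vanishing normal trace on $\partial\Omega_z\setminus\Gamma_z$, and $\|y_z\|\lesssim\|\tau\|_{\Omega_z}$. It is obtained by assigning fluxes along a spanning tree of the boundedly many elements of the patch. Then $\tau_z:=\lambda_z\tau-b_z-y_z$ lies in $Z_z$. Since $\sum_zg_z=0$, the fields $b_z$ sum to zero and $\tau_0:=\sum_zy_z$ is divergence free, hence piecewise constant. This proves \eqref{eq:split}.
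\end{proof}

The next lemma shows that only $W_h^e$ requires a correction.

\begin{lemma}\label{lem:modes}
For $\omega=\omega^\circ+\omega^e$ with $\omega^\circ\in W_h^\circ$ and $\omega^e\in W_h^e$ there holds $\|\omega\|_S^2\sim\|\omega^\circ\|^2+\|\omega^e\|_S^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:slice} to $\omega^\circ$ on each element. The rows of the resulting field $\tau$ lie in $Z^k$, so Lemma~\ref{lem:local} gives
\[
 \|\omega^\circ\|^2=(\omega,\tau)\lesssim\|\omega\|_S\|\tau\|\lesssim\|\omega\|_S\|\omega^\circ\| .
\]
Both bounds now follow from the triangle inequality and $S\le I$.
\end{proof}

Let the columns of $J$ be an orthonormal basis of $W_h^e$, obtained from one basis of $\mathcal E$ on the reference element. We construct a cheap substitute for $J^TSJ$ from the last expression in Lemma~\ref{lem:local}. Below, $\zeta$ is a row of an element of $W_h^e$.

\subsubsection*{The patch terms}
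Two vertices have the same \emph{type} if there is a simplicial isomorphism between their patches that respects the central vertices, the sets $\Gamma_z$ and the local vertex numbering of the elements. By shape regularity the number of types is bounded. Choose a representative of each type that occurs. Let $z^*$ represent $z$, and let $\Psi:\Omega_{z^*}\to\Omega_z$ be the piecewise affine isomorphism.

The Piola transform maps $Z_z$ onto $Z_{z^*}$, and it multiplies squared norms by a factor $\sim\kappa_z:=h_z/h_{z^*}$. It preserves the pairing with $\zeta$ if $\zeta$ is replaced by $\zeta_z:=D\Psi^T\zeta\circ\Psi$. The components of $\zeta_z$ again lie in the spaces $\mathcal E(T)$, and
\[
 \|P_z\zeta\|^2\sim\kappa_z\|P_{z^*}\zeta_z\|^2,\qquad\|\zeta\|_{\Omega_z}^2\sim\kappa_z\|\zeta_z\|_{\Omega_{z^*}}^2 .
\]
Let $s_{z^*}$ be the patch version of \eqref{eq:s} with $k+1$ in place of $k$. By Lemma~\ref{lem:local} it is equivalent to $\|P_{z^*}\cdot\|^2$. Let $\hat s_{z^*}$ be obtained from it by using an accurate inverse in place of $G^{-1}$. Then $s_{z^*}\le\hat s_{z^*}\le s_{z^*}+k^{-1}\|\cdot\|^2_{\Omega_{z^*}}$. On the fields $\zeta_z$, the form $\hat s_{z^*}$ is a matrix of order $O(k)$, and one such matrix is stored for each type.

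\subsubsection*{The coarse term}
For $F\not\subset\Gamma_N$ let $\varphi_F$ be the $\RT^0$ basis function with unit flux through $F$, and put $\alpha_F:=(\zeta,\varphi_F)$. We have $\|\sum_Ft_F\varphi_F\|^2\sim\sum_Ft_F^2/h_F$, and $Z^0$ corresponds to the flows $(t_F)$ that are conserved at every element. By duality,
\[
 \|P^0\zeta\|^2\sim s_0(\zeta):=\min_{c\in\Poly^0(\mesh)}\sum_Fh_F\big(\alpha_F-[\![c]\!]_F\big)^2=\sum_Fh_F\alpha_F^2-\|d\|_{L_0^{-1}}^2 .
\]
Here $d$ is the functional $c\mapsto\sum_Fh_F\alpha_F[\![c]\!]_F$, and $L_0$ is the grounded Laplacian with $\|c\|_{L_0}^2=\sum_Fh_F[\![c]\!]_F^2$. Let $\hat s_0$ be obtained by using an accurate inverse of $L_0$. Since $\sum_Fh_F\alpha_F^2\lesssim\|\zeta\|^2$, there holds $0\le\hat s_0(\zeta)-s_0(\zeta)\lesssim k^{-1}\|\zeta\|^2$.

\medskip
We now define $\tilde S$ by
\[
 y^T\tilde Sy:=\sum_{\zeta\text{ row of }Jy}\Big(\hat s_0(\zeta)+\sum_z\kappa_z\,\hat s_{z^*}(\zeta_z)\Big).
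\]
Lemma~\ref{lem:local} gives $J^TSJ\lesssim\tilde S\lesssim J^TSJ+k^{-1}I$, and by \eqref{eq:Sbounds} the last term can be dropped. In particular $k^{-1}I\lesssim\tilde S\lesssim I$. Let $\hat S^{-1}$ consist of $k$ Richardson steps for $\tilde S$, with $B$ a multiple of the identity. Then \eqref{eq:rich} holds with $\alpha\gtrsim1/k$, and so
\begin{equation}\label{eq:Shat}
 \hat S^{-1}\sim(J^TSJ)^{-1}.
\end{equation}

\subsection{The preconditioner}

\begin{theorem}\label{thm:pc}
Let $k\ge2$ and let the mesh be as in Section~\ref{sec:notation}. Suppose that uniformly spectrally equivalent preconditioners are given for the graph Laplacians $L$ and $L_0$ and for those of the representative patches. Let all accurate inverses be obtained from them by Theorem~\ref{thm:graph} and $O(\log k)$ steps of \eqref{eq:rich}, and let $\hat G^{-1}$ be the one for $G$ on $X_h^3$. Then
\[
 \hat A^{-1}:=E\big(\hat G^{-1}+\hat G^{-1}C^TJ\hat S^{-1}J^TC\hat G^{-1}\big)E^T
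\]
satisfies $\hat A^{-1}\sim A^{-1}$, with constants independent of $k$ and of the mesh size.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:modes} and \eqref{eq:Shat},
\[
 S^{-1}\sim(I-JJ^T)+J\hat S^{-1}J^T .
\]
We insert this in \eqref{eq:wood}. Since $C^TC\le G$, the contribution of $I-JJ^T$ lies between $0$ and $G^{-1}$. With $M:=C^TJ\hat S^{-1}J^TC$ we obtain
\[
 \|r\|_{G_\eps^{-1}}^2\sim\|r\|_{G^{-1}}^2+\|G^{-1}r\|_M^2 .
\]
By \eqref{eq:Sbounds} and \eqref{eq:Shat} we have $M\lesssim kG$. Therefore
\[
 \|(G^{-1}-\hat G^{-1})r\|_M\lesssim k^{1/2}\|(G^{-1}-\hat G^{-1})r\|_G\le k^{-1/2}\|r\|_{G^{-1}} .
\]
So $G^{-1}$ may be replaced by $\hat G^{-1}$ in both terms. The claim follows from \eqref{eq:fict}.
\end{proof}

\section{Computational cost}\label{sec:cost}

We count arithmetic operations, square roots and comparisons on real numbers. Gauss--Lobatto rules and roots of unity are taken as given. So are the constants of the preceding sections, which determine the damping factors and the numbers of steps. The orthonormal bases on elements and facets are the Dubiner bases. A linear map on polynomials of degree $O(k)$ on one element is called \emph{fast} if it and its transpose can be applied in $O(k^3\log^2k)$ operations.

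\begin{lemma}\label{lem:fast}
The following maps are fast: the projections $\Pi^\ell$; differentiation; multiplication by a polynomial of fixed degree; traces on facets and edges; the inverse of the trace map in Lemma~\ref{lem:orth}(i); means over the sections parallel to a facet; and integration over all subcells and subfaces of Section~\ref{ssec:graph}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

For the graphs we use the randomized sparse Cholesky factorization of Kyng and Sachdeva \cite{KS}. Let $L$ be the Laplacian of a connected graph with $n_0$ nodes, $n_1$ edges and arbitrary positive weights, and let $\vartheta>1$. Their algorithm returns a factorized matrix $\hat L$ such that $\frac12L\le\hat L\le\frac32L$ with probability at least $1-2n_0^{-\vartheta}$. The expected work and the expected number of nonzero entries in the factors are $O(\vartheta^2n_1\log^3n_0)$. Grounded Laplacians are covered by merging the grounded nodes into one.

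\begin{theorem}\label{thm:cost}
Consider the MCS discretization \eqref{eq:mcs} of \eqref{eq:stokes}, scaled to $\nu=1$, with $k\ge2$ and a mesh as in Section~\ref{sec:notation}. Let $N:=|\mesh|k^3$ and $0<\delta\le\frac12$. There is a randomized algorithm that takes the mesh and the coefficients of $\Pi^kf$ and returns $(\sigma,U,p)\in\Sigma_h\times\VV\times Q_h$ such that
\[
 \|\sigma-\sigma_h\|+\|U-U_h\|_A+\|p-p_h\|\le\delta\,\big(\|\sigma_h\|+\|U_h\|_A+\|p_h\|\big)
\]
with probability at least $1-1/N$. Its expected number of operations in exact arithmetic, including the setup, is
\[
 O\big((N\log(1/\delta)+k^4)\log^4N\big).
\]
The constant depends only on $\Omega$, $\Gamma_D$ and the shape regularity.
\end{theorem}
\begin{proof}
The operators $\nabla_w$, $G$, $C$, $\iota$, $E$, $D$ and the blocks of \eqref{eq:reduced} act on each element through a bounded number of the maps in Lemma~\ref{lem:fast} and their transposes, combined with constant matrices. For $E$ this is the explicit formula of Lemma~\ref{lem:lift}. For the coordinates of $\sigma^+$ it is the construction in the proof of Lemma~\ref{lem:energy}. So each of these operators, and its transpose, costs $O(N\log^2k)$.

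\emph{Setup.} The graph $L$ has $O(N)$ edges, $L_0$ has $O(|\mesh|)$, and each of the boundedly many representative patches has $O(k^3)$. We factorize them with $\vartheta$ chosen so that the total failure probability is at most $1/N$. This requires only $\vartheta\log n_0=O(\log N)$. A factorization or a solve for a graph with $n_1$ edges then costs $O(n_1\log^3N)$. Sorting the vertices by type costs $O(|\mesh|)$.

On the reference element let $\Lambda$ send a polynomial in $\Poly^{k-1}$ to the $10k$ coefficients of its edge traces and section means. This map is fast, and $\mathcal E$ is the range of $\Lambda^T$. We form $\Lambda\Lambda^T$ in $O(k^4\log^2k)$ operations. A pivoted Cholesky factorization then gives a matrix $H$ with $O(k)$ rows and columns such that the columns of $\Lambda^TH$ are an orthonormal basis of $\mathcal E$. We apply $J$ and $J^T$ in this factored form, at cost $O(N\log^2k)$. We also tabulate the moments of this basis against linear functions, which determine the numbers $\alpha_F$.

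Each of the $O(k)$ columns of the matrix of $\hat s_{z^*}$ requires one accurate inverse on a patch, at cost $O(k^3\log^3N\log k)$. The whole setup therefore takes $O(N\log^3N+k^4\log^4N)$ operations.

\emph{Iteration.} One application of $\tilde S$ costs $O(|\mesh|k^2)$ for the patch terms and $O(|\mesh|(k+\log^4N))$ for the coarse term. Hence $\hat S^{-1}$, which takes $k$ of them, costs $O(N\log^4N)$. The operator $\hat G^{-1}$ takes $O(\log k)$ steps of cost $O(N\log^3N)$. So one MINRES step for \eqref{eq:reduced}, with the preconditioner of Theorem~\ref{thm:pc}, costs $O(N\log^4N)$. By Section~\ref{ssec:saddle}, $O(\log(1/\delta))$ steps from the initial value zero suffice. Finally we recover $\sigma$ by \eqref{eq:recover}, and its error is at most $\|U-U_h\|_A+\|\sigma^+-\sigma_h^+\|$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:fast} passes through monomial bases, which are unsuitable for floating point computation at high degree. Theorems~\ref{thm:graph} and~\ref{thm:pc} do not depend on how the polynomial maps are evaluated. Nor do they depend on the choice of Laplacian solver, which is the only source of randomness.
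\end{remark}

\section{Conclusions}

For constant viscosity and Dirichlet or traction boundary conditions, the MCS velocity block on a shape regular tetrahedral mesh can be preconditioned uniformly in the mesh size and in $k\ge2$ by graph Laplacians and $O(k)$ vorticity modes per element. No element matrix is formed. In exact arithmetic this gives a randomized Stokes solver whose work per unknown is polylogarithmic, apart from a single setup term of order $k^4$ up to logarithms. A numerically stable implementation of the transforms, and the tangential outflow condition that is also considered in \cite{KLS}, are not treated here.

\appendix

\section{Orthogonal polynomials}\label{app:orth}

We place the origin in $T$. We repeatedly use Euler's identity in the form $x\cdot\nabla q-\ell q\in\Poly^{\ell-1}$ for $q\in\Poly^\ell$.

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
The field $x-z_F$ has normal component $d_F$ on $F$ and zero on the other facets. The divergence theorem for $(x-z_F)q^2$ gives
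\[
 d_F\|q\|_F^2=3\|q\|_T^2+2\big(q,(x-z_F)\cdot\nabla q\big)_T=(2\ell+3)\|q\|_T^2 .
\]
So the trace map is injective, and the two spaces in (i) have the same dimension.

The bounds on $a_T$ are clear. On a facet, one term of $a_T$ vanishes and the remaining vectors $z_i-x$ are tangential, so $a_Tn=0$. Moreover $a_T+x\otimes x=\sum_i\lambda_i\,z_i\otimes z_i$ is affine. Hence $-\div(a_T\nabla\cdot)$ is symmetric, preserves every $\Poly^\ell$, and acts as multiplication by $\ell(\ell+3)$ on $\Poly^\ell/\Poly^{\ell-1}$. This proves (ii).

For (iii), first let $q\in\Orth^{k+1}(T)$ and $w\in\Orth^k(T)^3$. Then $(\nabla q,w)_T=(q,w_n)_{\partial T}$, so (i) gives
\begin{equation}\label{eq:topgrad}
 \|\pi_k\nabla q\|_T\lesssim kh_T^{-1}\|q\|_T .
\end{equation}
By Euler's identity, $(k-1)u$ agrees with $2\eps(u)x-\nabla(x\cdot u)$ modulo $\Poly^{k-1}$, and $k\,x\cdot u$ agrees with $x\cdot\eps(u)x$ modulo $\Poly^k$. With $e:=\pi_{k-1}\eps(u)$ it follows that
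\[
 (k-1)\pi_ku=2\pi_k(ex)-k^{-1}\pi_k\nabla\pi_{k+1}(x\cdot ex).
\]
By $|x|\le h_T$ and \eqref{eq:topgrad}, the right hand side has norm $\lesssim h_T\|e\|_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The normal trace of $w_\theta$ is $\mu$, because $a_Tn=0$. Lemma~\ref{lem:orth}(ii) gives $\|a_T\nabla q_F\|_T^2\le h_T^2k(k+3)\|q_F\|_T^2$. So for $|\theta|\le1/k$, Lemma~\ref{lem:orth}(i) yields
\[
 \|w_\theta\|_T^2\lesssim h_T^2\sum_F\|q_F\|_T^2\lesssim h_Tk^{-1}\|\mu\|_{\partial T}^2 .
\]
Put $q:=\sum_Fq_F$. Modulo $\Poly^k(T,\rr^3)$, the field $w_\theta$ equals $(1-\theta k)xq$. Thus it lies in $\RT^k(T)$, and in $\Poly^k(T,\rr^3)$ if $\theta=1/k$. For $v\in\Poly^{k-1}(T,\rr^3)$,
\[
 (w_\theta,v)_T=(q,x\cdot v)_T-\theta\,(q,\div(a_Tv))_T=\big(1+\theta(k+3)\big)(q,x\cdot v)_T .
\]
This vanishes if $v$ has degree at most $k-2$, and for all $v$ if $\theta=-1/(k+3)$.
\end{proof}

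\section{Stresses with prescribed skew-symmetric part}\label{app:slice}

In two dimensions, it is standard to correct the skew-symmetric part of a stress by a right inverse of the divergence. See \cite{BBF}, and \cite{AHP} for bounds uniform in the degree. We do this on each section of the tetrahedron. The result is a polynomial only if the same right inverse serves all degrees at once, so we construct such an operator first.

Let $\Delta$ be the unit triangle. Let $Y_\ell\subset\Poly^\ell(\Delta)$ consist of the polynomials with mean zero that vanish at the three vertices. Put $M_\ell:=\Poly^{\ell+1}(\Delta,\rr^2)\cap H^1_0(\Delta,\rr^2)$, with the norm $\|\nabla\cdot\|_\Delta$. We use two known results.
\begin{itemize}
\item Ainsworth and Parker \cite{AP}: for every $q\in Y_\ell$ there is a $v\in M_\ell$ with $\div v=q$ and $\|\nabla v\|_\Delta\le c_0\|q\|_\Delta$, where $c_0$ is independent of $\ell$.
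\item Arveson's distance formula \cite{Arv}: let $Y_0\subset\dots\subset Y_{k-1}$ and $K_0\subset\dots\subset K_{k-1}$ be finite dimensional Hilbert spaces. If a linear map $X:Y_{k-1}\to K_{k-1}$ satisfies $\dist(Xq,K_\ell)\le c_0\|q\|$ for all $\ell$ and all $q\in Y_\ell$, then there is a linear map $X'$ with $X'Y_\ell\subset K_\ell$ for all $\ell$ and $\|X-X'\|\le c_0$.
\end{itemize}

\begin{lemma}\label{lem:nest}
There is a linear map $\mathcal B:Y_{k-1}\to M_{k-1}$ with $\div\mathcal Bq=q$, $\|\mathcal B\|\le2c_0$, and $\mathcal BY_\ell\subset M_\ell$ for every $\ell\le k-1$.
\end{lemma}
\begin{proof}
Choosing preimages of a basis adapted to the nested spaces $Y_\ell$ gives a right inverse $\mathcal B_0$ with $\mathcal B_0Y_\ell\subset M_\ell$, but no bound on its norm. Let $K_\ell$ be the kernel of the divergence in $M_\ell$, and let $P$ be the orthogonal projection onto $K_{k-1}$. By the first result, $\dist(\mathcal B_0q,K_\ell)\le c_0\|q\|_\Delta$ for $q\in Y_\ell$. Hence $\|(I-P)\mathcal B_0\|\le c_0$, and the second result applies to $X=P\mathcal B_0$. Take $\mathcal B:=\mathcal B_0-X'$.
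\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
An affine map with matrix $B$ acts on stresses by $\tau\mapsto B\tau B^T$. This commutes with $\skw$ and preserves the conditions $\div\tau=0$ and $\tau n=0$. So we may assume that $T$ is the unit tetrahedron. By linearity and a permutation of the coordinates, we may also assume that $\omega=q\,(e_1\otimes e_2-e_2\otimes e_1)$ with $q\in\Poly_\circ(T)$.

Write $x=(\rho y,1-\rho)$ with $y\in\Delta$ and $0<\rho<1$. Expanding $q$ into homogeneous polynomials in $(x_1,x_2,\rho)$ gives
\[
 q(x)=\sum_{\ell=0}^{k-1}\rho^\ell q_\ell(y),\qquad q_\ell\in\Poly^\ell(\Delta).
\]
For each $\rho$, this function of $y$ has mean zero and vanishes at the vertices of $\Delta$. Hence $q_\ell\in Y_\ell$. Put $v(\rho,\cdot):=2\sum_\ell\rho^\ell\mathcal Bq_\ell$ and
\[
 \tau(x):=\begin{pmatrix}-\partial_{y_2}v_1&\partial_{y_1}v_1&0\\-\partial_{y_2}v_2&\partial_{y_1}v_2&0\\0&0&0\end{pmatrix}.
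\]
By Lemma~\ref{lem:nest}, the coefficient of $\rho^\ell$ in $\tau$ has degree at most $\ell$ in $y$. Therefore $\tau$ is a polynomial in $x$ of degree at most $k-1$.

We have $\tau_{12}-\tau_{21}=\div_yv=2q$, so $\skw\tau=\omega$. On each section, the rows of $\tau$ are rotated gradients of functions that vanish on its boundary, and the third column is zero. This gives $\div\tau=0$, and $\tau n=0$ on all four facets. Finally, $v(\rho,\cdot)$ is $2\mathcal B$ applied to the restriction of $q$ to the section, so
\[
 \|\tau\|_T^2=\int_0^1\rho^2\|\nabla_yv(\rho,\cdot)\|_\Delta^2\,d\rho\le16c_0^2\,\|q\|_T^2 .\qedhere
\]
\end{proof}

\section{Fast transforms}\label{app:fast}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
We use three facts from computer algebra. A univariate polynomial of degree $\ell$ can be converted in either direction between the monomial basis and a basis given by a three term recurrence in $O(\ell\log^2\ell)$ operations \cite{BSS}. It can be evaluated at $O(\ell)$ points at the same cost \cite{GG}. Trivariate polynomials of degree $O(\ell)$ can be multiplied in $O(\ell^3\log\ell)$ operations by the fast Fourier transform \cite{GG}. All algorithms below are linear in their input, so reversing them applies the transposes at the same order of cost.

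On the tetrahedron $\{1\ge x_1\ge x_2\ge x_3\ge0\}$ put $x=(\rho,\rho s,\rho st)$. The Dubiner basis is
\[
 p_a^{(0)}(t)\cdot s^ap_b^{(2a+1)}(s)\cdot\rho^{a+b}p_c^{(2a+2b+2)}(\rho),
\]
where the $p_i^{(\alpha)}$ are the orthonormal polynomials on $[0,1]$ for the weight $\xi^\alpha$. The functions with $a+b+c=\ell$ span $\Orth^\ell$, so $\Pi^\ell$ is diagonal. The trace map from $\Orth^\ell$ to the facet $\rho=1$ is diagonal as well.

To pass to monomials, convert the index $c$ to a power of $\rho$, then $b$ to a power of $s$, and then $a$ to a power of $t$. Each of the three sweeps consists of $O(k^2)$ invertible univariate conversions. The resulting monomials $\rho^is^jt^l$, with $i\ge j\ge l$, are the monomials $x_1^{i-j}x_2^{j-l}x_3^l$. So the change of basis is fast in both directions. The same holds on triangles.

Composition with a fixed polynomial map $\Phi$ is fast in the monomial basis.To see this, let $q$ have degree less than $\ell$ in each variable, where $\ell$ is a power of two. Write $q=\sum_{\epsilon\in\{0,1\}^3}x^{\epsilon\ell/2}q_\epsilon$, where the $q_\epsilon$ have degree less than $\ell/2$ in each variable. Compute the eight polynomials $q_\epsilon\circ\Phi$ recursively. Then multiply them by the powers $\Phi^{\epsilon\ell/2}$, which are found by repeated squaring, and add. The work satisfies $W(\ell)\le8W(\ell/2)+O(\ell^3\log\ell)$, so $W(\ell)=O(\ell^3\log^2\ell)$.

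In particular, renumbering the vertices is fast, so it suffices to treat one facet and one edge. Differentiation, multiplication by a polynomial of fixed degree, restriction to $x_3=0$ or to $x_2=x_3=0$, and averaging over the sections $x_1=\text{const}$ each take $O(k^3)$ operations in the monomial basis. For the subcell integrals, compose with the trilinear map, multiply by its Jacobian, and integrate once in each variable. Then evaluate on the tensor grid by $O(k^2)$ univariate multipoint evaluations, and take differences. Subfaces are treated in the same way.
\end{proof}

\end{document}
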